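# The Exact Price of Hidden Data Quality in Contract-Based Federated Learning for Connected Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contract-based wireless federated learning (FL), a server buys transmit power from connected and autonomous vehicles (CAVs) whose data quality it cannot observe. In this paper, the worst-case loss caused by this asymmetry is determined exactly for the model of Zeng *et al.* In that model, quality multiplies both the per-round convergence gain and the CAV's valuation of its reward. Types are taken to be independent and unverifiable, and the budget holds in expectation. First, a randomly scaled power–reward menu is shown to obtain a fraction

$$\rho^*=\frac{1+\sin d}{2}\approx 0.8368,\qquad\text{where } d=\cos d,$$

of the gain of a fully informed server, for every fleet. Then, fleets with Rayleigh fading links are constructed to show that no mechanism guarantees more. When rewards are subtracted from the server's utility, the exact worst-case fraction is $1/2$. Both constants follow from one necessary and sufficient condition, which also covers changes in the budget, private energy prices in a known range, and any positive power law between quality and gain. The $1-1/e$ bound of budget-feasible procurement is a limit of this condition.

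## I. Introduction

Training a vehicle controller by FL consumes the energy of the participating CAVs, so the server must pay them. It would prefer to buy reliable uplinks from the CAVs with useful data, but only the CAVs know which ones these are. Part of the budget is therefore spent on making them reveal it. The size of this overhead determines how much can be gained from a better incentive mechanism, and how much from a tool that audits data quality.

### A. Motivation and Related Works

Zeng *et al.* [1] derive a measure of data quality from a convergence bound and offer one power–reward contract per quality level. They solve the resulting program suboptimally and compare the solution with baselines by simulation. Other FL contracts appear in [2]–[4]. These works optimize a menu for a given population. We ask how far the best possible mechanism can fall below an informed server, over all populations.

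The closest guarantees come from budget-feasible procurement [5]. Anari, Goel, and Nikzad [6] prove that the optimal ratio in large markets is $1-1/e$, while a single price gives $1/2$. Later works study known priors [7], random budgets [8], and the buyer's net utility [9]. Without a budget, Bergemann, Heumann, and Morris [10] find the optimal surplus guarantee for a buyer with a power utility. In these models, the buyer knows the value of what it buys. The mechanism of [6], for example, ranks sellers by cost per unit of value.

In [1], the value is itself hidden, so these mechanisms cannot be run. However, the same hidden number that makes an update valuable also makes its owner cheap to hire. The hard instances of [6] lack this property, so their impossibility result does not apply either.

### B. Contributions and Outcomes

The *main contribution* is a pair of matching results, Theorems 1 and 2. Together they give the exact worst-case tradeoff between gain and expected spending for independent, unverifiable types. For the model of [1], they have three consequences.

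- The optimal guarantee on the convergence gain is $\rho^*\approx0.8368$. Thus, perfect knowledge of data quality improves on the best mechanism by at most a factor $1/\rho^*\approx1.195$, and this factor is approached.
- For the net utility maximized in [1], the optimal guarantee is $1/2$. We also find it for each value of the informed server's cost share.
- If energy prices are also private and vary by a factor $\Gamma$, the optimal guarantee has an explicit formula. It equals $1/\Gamma$ once $\Gamma$ exceeds about $1.23$.

We further show that a fixed common menu, with ties split by the server, guarantees exactly $4/5$. We also attain $\rho^*$, up to an additive term, with no prior and a hard budget. We know of no earlier tight bounds for this model. Throughout, "gain" is the per-round objective of the contract program in [1]; we make no claim about measured training loss.

From [6] we take the plan of scaling one allocation rule to meet the budget, verifying it seller by seller, and matching it with a hard distribution. The leave-one-out scale in Theorem 3 is also theirs. The calculation of information rents is standard [11]. The new elements are the menu for nonconcave links, the optimal law of its scale, and the matching fleets.

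Section II gives the model, Section III the mechanism, and Section IV the hard fleets and exact constants. Section V treats fixed menus and hard budgets. Section VI evaluates the formulas, and Section VII concludes.

## II. System Model

### A. Communication Model

Each of $N$ CAVs either stays idle, or trains and transmits with a power $P\in[0,P_{\max}]$. An active CAV $n$ spends energy $x=E_0+\hat tP$, where $E_0>0$ is the training energy and $\hat t>0$ is the transmission time. Its update arrives with probability $q=\phi_n(P)$. An idle CAV has $(x,q)=(0,0)$.

We only require that $\phi_n$ be continuous, nondecreasing, and not identically zero. Rayleigh fading gives $\phi_n(P)=\exp(-\nu_n/P)$, where $\nu_n>0$ depends on the path loss, interference, and deadline [1].

Let $\mathcal K_n$ be the convex hull of the pairs $(x,q)$, which is the set of mean outcomes of random actions. With $\bar x=E_0+\hat tP_{\max}$, its upper boundary $\Phi_n$ is continuous, concave, and nondecreasing on $[0,\bar x]$, and $\Phi_n(x)\le x/E_0$. Hence,

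$$\Phi_n(x)=\int_0^x\mu_n(s)\,ds$$

for a bounded, nonnegative, nonincreasing function $\mu_n$.

A link is *power-limited* if $q/x$ is largest at $P_{\max}$. For Rayleigh fading, differentiation shows that $q/x$ increases up to

$$P^\circ=\tfrac12\Big(\nu+\sqrt{\nu^2+4\nu E_0/\hat t}\Big)\ge\nu\tag{1}$$

and then decreases. Such a link is therefore power-limited when $P_{\max}\le P^\circ$.

### B. Utility Functions

A CAV with quality $\theta>0$ and energy price $u$ obtains utility $\theta R-ux$ from a reward $R$. The server's gain from this CAV is $\theta^\gamma q$, where $\gamma>0$. Both $\theta$ and $u$ are private, and $\chi=u^\gamma$ lies in a known interval $[1,\Gamma]$.

Dividing by $\theta$, the CAV maximizes $R-cx$, where $c=u/\theta$. A *type* is thus a cost $c>0$ together with a value

$$v=\theta^\gamma=\chi c^{-\gamma},\qquad 1\le\chi\le\Gamma .$$

**The model of [1] is the case $\gamma=\Gamma=1$**, with the common energy price normalized to one. Its zero-quality type always stays idle and is omitted. Types are drawn independently from a finitely supported distribution. A *fleet* consists of this distribution and the $N$ links.

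### C. Mechanisms and the Informed Benchmark

A *mechanism* is any randomized interactive protocol, played at a Bayes–Nash equilibrium, in which a CAV may stay idle for zero reward. This includes menus, auctions, and Stackelberg pricing. As in [1], power can be contracted on, but types cannot be verified.

Fix a CAV $n$. Let $(x_j,q_j)\in\mathcal K_n$ and $R_j$ be its expected outcome and reward when it has type $j$. Since it can decline or imitate another type, and types are independent,

$$U_j:=R_j-c_jx_j\ge0,\qquad U_j\ge R_i-c_jx_i\quad\text{for all } i,j.\tag{2}$$

Let $G$ and $S$ be the expected total gain and reward. We read the budget constraint of [1] as a bound on $S$, taking the $R_M$ printed inside its sum to mean $R_m$.

An informed server assigns any point of $\mathcal K_n$ to each type of each CAV and pays only the cost $cx$. Let $G^*(B)$ be its largest expected gain at expected cost at most $B$.

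**Definition 1.** A pair $(\rho,\beta)$, with $0<\rho<1$ and $\beta>0$, is *achievable* if, for every fleet and every $B>0$, some mechanism has $S\le\beta B$ and $G\ge\rho\,G^*(B)$.

Our menus may depend on the link. To impose one menu on all CAVs, as [1] does, replace each $\phi_n$ by $N^{-1}\sum_i\phi_i$. The guarantees of Section III then hold against an informed server that also ignores location.

## III. Randomly Scaled Contract Design

### A. Proposed Mechanism

Set $k=1+\gamma$ and $J(t)=\int_0^t(1-s^k)^{-1/k}ds$ for $t\in[0,1]$. Define $\ell$ and $h$ by

$$J(\ell(t))=J(t)-t(1-t^k)^{\gamma/k},\qquad J(h(t))=J(t)+\frac t\gamma(1-t^k)^{\gamma/k}.\tag{3}$$

Both right-hand sides run from $0$ to $J(1)<\infty$, with derivatives $kt^k(1-t^k)^{-1/k}$ and $(k/\gamma)(1-t^k)^{\gamma/k}$. Thus $\ell$ and $h$ are increasing bijections of $[0,1]$, and $\ell(t)<t<h(t)$ on $(0,1)$. Put

$$a=\min\Big\{1,\Big(\frac{\gamma(1-\rho)}{\beta}\Big)^{1/k}\Big\},\qquad b=\Big(\frac{\Gamma\rho}{\beta}\Big)^{1/k}.$$

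We will prove that $(\rho,\beta)$ is achievable if and only if

$$\boxed{\;b\le1\quad\text{and}\quad m:=\Gamma^{1/k}\,\ell\big((\rho/\beta)^{1/k}\big)\le h(a).\;}\tag{4}$$

Both directions use the same two functions. Suppose that $b\le1$ and $\rho<\beta$, so that $m<b$. Let $w(t)=t^{-\gamma}$ on $(0,m]$ and $w(t)=\Gamma t^{-\gamma}$ on $(m,b]$. Then $w(t)-t$ is positive and bounded away from zero. Let $F$ be the continuous function equal to $(1-t^k)^{-1/k}$ on $(0,m]$ and proportional to $(1-t^k/\Gamma)^{-1/k}$ on $[m,b]$. Differentiation and the definition of $\ell$ give, respectively,

$$\frac{F'(t)}{F(t)}=\frac1{w(t)-t}\quad(t\ne m),\qquad \beta\int_m^bF=(\beta-\rho)\,bF(b).\tag{5}$$

Next, define

$$D(t)=\frac{\beta}{F(t)}\int_t^mF,\qquad Y(t)=\rho+\frac{D(t)}{w(t)-t}.$$

With $a_0=\min\{a,m\}$, let $Z\in[a_0,b]$ be a random variable satisfying $\mathbb P(Z\ge t)=Y(t)$ on $(a_0,b]$. If $\rho=\beta$, take $Z=1$ instead.

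**Algorithm 1: Randomly scaled menu.** The inputs are a scale $r>0$ and a tie probability $\xi\in[0,1]$.

1. The server draws $Z$.
2. It offers CAV $n$ every power $P$ with $\phi_n(P)=\Phi_n(E_0+\hat tP)$, at the reward
$$rZ\int_0^{E_0+\hat tP}\mu_n(s)^{1/k}\,ds .$$
3. Each CAV picks a best option, possibly staying idle. If indifferent, it takes the best option of largest energy with probability $\xi$, and that of smallest energy otherwise.

Each realization is an ordinary power–reward menu. For the model of [1], the marginal reward is proportional to the *square root* of the marginal delivery probability.

### B. Performance of the Proposed Mechanism

We first identify the choices of the CAVs.

**Lemma 1.** *Given $Z$, the smallest and largest optimal energies of a CAV with cost $c$ are the lengths $x^-$ and $x^+$ of the intervals*

$$\{s:rZ\mu_n(s)^{1/k}>c\}\quad\text{and}\quad\{s:rZ\mu_n(s)^{1/k}\ge c\}.$$

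*The corresponding delivery probabilities are $\Phi_n(x^\pm)$.*

*Proof.* The maximizers of $\int_0^x(rZ\mu_n^{1/k}-c)\,ds$ over $[0,\bar x]$ form the interval $[x^-,x^+]$. This interval is also the set of maximizers of $\Phi_n(x)-(c/(rZ))^kx$. Thus $(x^\pm,\Phi_n(x^\pm))$ are the endpoints of a face of $\mathcal K_n$. Being extreme points, they are actual actions, and so they are available in Algorithm 1. ∎

The law of $Z$ is designed to satisfy the following inequality.

**Lemma 2.** *If (4) holds, then $Z$ is well defined. For all $t>0$ and $\chi\in[1,\Gamma]$,*

$$\mathbb E\big[(\chi t^{-\gamma}-Z)\mathbf 1\{Z\ge t\}\big]\ge(\rho\chi t^{-\gamma}-\beta t)^+ .\tag{6}$$

*The same holds with $\mathbf 1\{Z>t\}$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Suppose that (4) holds. Fix $r$, $\xi$, and a type $(c,v)$ for CAV $n$. Let $g_n(r)$ and $R_n(r)$ be its expected gain and reward in Algorithm 1. Then, for every $(x,q)\in\mathcal K_n$,*

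$$g_n(r)-r^{-k}R_n(r)\ge\rho\,vq-r^{-k}\beta\,cx.\tag{7}$$

*Consequently, $(\rho,\beta)$ is achievable.*

*Proof.* For $s$ with $\mu_n(s)>0$, put $t(s)=c/(r\mu_n(s)^{1/k})$. Then $v\mu_n=r^{-\gamma}\mu_n^{1/k}\chi t^{-\gamma}$. For $\xi=1$, Lemmas 1 and 2 give

$$\begin{aligned}
g_n-r^{-k}R_n&=\int_{\mu_n>0}r^{-\gamma}\mu_n^{1/k}\,\mathbb E\big[(\chi t^{-\gamma}-Z)\mathbf 1\{Z\ge t\}\big]ds\\
&\ge\int_0^{\bar x}(\rho v\mu_n-r^{-k}\beta c)^+ds\;\ge\;\rho v\Phi_n(x)-r^{-k}\beta cx .
\end{aligned}$$

The case $\xi=0$ uses $\mathbf 1\{Z>t\}$, and other values of $\xi$ are mixtures. Since $q\le\Phi_n(x)$, (7) follows.

Let $S_\xi(r)$ be the expected total reward. The function $S_1$ is nondecreasing, tends to $0$ as $r\to0$, and tends to infinity with $r$. By Lemma 1 and dominated convergence, its left and right limits at $r$ are $S_0(r)$ and $S_1(r)$. Hence $S_\xi(r)=\beta B$ for some $r$ and $\xi$.

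Apply (7) to an optimal informed allocation, sum over the CAVs, and average over types. This gives $G-r^{-k}\beta B\ge\rho G^*(B)-r^{-k}\beta B$. ∎

The type distribution is needed only to choose $r$ and $\xi$. The shape of the menu and the law of $Z$ do not depend on it.

## IV. Limits of All Incentive Mechanisms

### A. Construction of the Hard Fleets

Give all CAVs the same link. Rescale $q$, and rescale $x$ and $R$ by a common factor, so that an action maximizing $q/x$ is $(1,1)$. This preserves (2) and all ratios. Now $q\le x$ on $\mathcal K$. For a power-limited link we take this action to be $P_{\max}$, so that also $q\le1$.

We choose the types so that the surplus from each one, except the cheapest, is entirely paid out as information rent. Take costs $c_1<\dots<c_M$, values $v_j>c_j$, and $F_1=f_1>0$. For $j\ge2$, set

$$f_j=\frac{F_{j-1}(c_j-c_{j-1})}{v_j-c_j},\qquad F_j=F_{j-1}+f_j.\tag{8}$$

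Type $j$ has probability $f_j/F_M$.

**Lemma 3.** *In this fleet, every mechanism satisfies, for each CAV,*

$$\sum_jf_j(v_jq_j-R_j)\le f_1\max_{(x,q)\in\mathcal K}(v_1q-c_1x).$$

*For a power-limited link, the right-hand side is $A:=f_1(v_1-c_1)$.*

*Proof.* By (2), $U_M\ge0$ and $U_{j-1}\ge U_j+(c_j-c_{j-1})x_j$. Therefore,

$$\sum_jf_jU_j\ge\sum_{j\ge2}F_{j-1}(c_j-c_{j-1})x_j=\sum_{j\ge2}f_j(v_j-c_j)x_j .$$

It follows that $\sum_jf_jR_j\ge f_1c_1x_1+\sum_{j\ge2}f_jv_jx_j$. Using $x_j\ge q_j$ proves the bound. For a power-limited link, $v_1q-c_1x\le(v_1-c_1)q\le v_1-c_1$, with equality at $(1,1)$. ∎

**Theorem 2.** *Suppose that (4) fails. For every $N$ and every common power-limited link, there are a finite type distribution and a budget $B$ such that every mechanism with $S\le\beta B$ has $G<\rho\,G^*(B)$.*

*Proof.* See Appendix B. ∎

Theorems 1 and 2 show that (4) is exactly the achievable region. Neither negotiation nor competition among the CAVs improves on the worst-case guarantee of Algorithm 1.

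### B. Exact Constants for the Convergence Gain

We now specialize to the gain used in [1].

**Corollary 1.** *For $\gamma=\beta=1$, the largest achievable $\rho$ is*

$$\rho^*(\Gamma)=\min\Big\{\frac1\Gamma,\ \frac{1-\cos\psi}{2}\Big\},\qquad\text{where }\ \psi-\sin\psi=2\arctan\frac1{\sqrt\Gamma}.\tag{9}$$

*In particular, $\rho^*(1)=\rho^*=(1+\sin d)/2$, where $d=\cos d$.*

*Proof.* Here $J=\arcsin$. Write $\rho=\sin^2\alpha$ and $y=\alpha-\sin\alpha\cos\alpha$. Then $a=\cos\alpha$, and (3) gives $m=\sqrt\Gamma\sin y$ and $h(a)=\cos y$. Condition (4) becomes $\rho\le1/\Gamma$ and $\tan y\le\Gamma^{-1/2}$. Since $y$ increases with $\alpha$, setting $\psi=2\alpha$ gives (9). For $\Gamma=1$, substitute $\psi=\pi/2+d$. ∎

The two terms of (9) cross once. Indeed, with $\sin^2\alpha=1/\Gamma$, the first is smaller exactly when $\alpha-\sin\alpha\cos\alpha-\arctan(\sin\alpha)<0$. This function is strictly convex on $[0,\pi/2]$, starts at zero with negative slope, and ends positive. Its positive root corresponds to $\Gamma\approx1.23$.

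As a check, let $\gamma\downarrow0$ with $\Gamma=\beta=1$. The inequality $J(m)\le J(h(a))$ tends to $-\ln(1-\rho)\le1$. Thus, when the gain ceases to depend on the type, we recover the constant $1-1/e$ of [6].

A loss also remains when the link is not power-limited.

**Corollary 2.** *Let $\gamma=\Gamma=\beta=1$, and give all CAVs the same Rayleigh link, with any parameters. For every $\varepsilon>0$, there are a type distribution and a budget for which every mechanism loses at least a fraction $(1-\rho^*)/e-\varepsilon$ of $G^*(B)$. Here $(1-\rho^*)/e>0.06$.*

*Proof.* See Appendix C. ∎

### C. Exact Constants for the Net Utility

The program in [1] maximizes $u_1G-u_2S$ subject to $S\le B$, where $u_1>0$ and $u_2\ge0$. Suppose that the informed optimum of this program is positive, with gain $G^\circ$ and cost $C^\circ$. Its *cost share* is $\omega=u_2C^\circ/(u_1G^\circ)\in[0,1)$. Let $\rho(\beta)$ be the largest $\rho$ satisfying (4).

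**Corollary 3.** *Let $\gamma=\Gamma=1$. Over all instances with cost share $\omega$, the optimal guaranteed fraction of the informed net utility is*

$$\max_{1/2\le\beta\le1}\frac{\rho(\beta)-\omega\beta}{1-\omega}.\tag{10}$$

*The infimum of (10) over $\omega$ is $1/2$.*

*Proof.* See Appendix D. ∎

The guarantee $1/2$ holds because $(\rho,\beta)=(1/2,1/2)$ satisfies (4). In other words, half of the informed gain can always be bought for half of the informed cost.

## V. Fixed Menus and Hard Budgets

In this section, $\gamma=\Gamma=\beta=1$. We first measure what the random scale contributes.

**Proposition 1.** *Consider identical links and one nonrandom power–reward menu for all CAVs, with ties split at random by the server. The optimal guarantee is $4/5$, even if only Rayleigh links are considered.*

*Proof.* Take $Z=2/\sqrt5$ and $\rho=4/5$. For $t>Z$, both sides of (6) vanish. For $t\le Z$, (6) follows from $1/t\ge Z$ and $1/(5t)+t\ge Z$. The proof of Theorem 1 then gives the guarantee.

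Conversely, rescale so that full power gives $(1,1)$, and write $E_0=1-\delta$. Let the costs $1/2$ and $1$ be equally likely, and let $B=N/2$. An informed server gains at least $5N/4$ by hiring the first type always and the second with probability $1/2$.

If the second type is never active, a menu gains at most $N$. Otherwise, some entry has $R\ge x\ge1-\delta$. The first type then has utility at least $(1-\delta)/2$, so it is always active and is paid at least $1-\delta$. The remaining budget adds at most $N\delta/(2-2\delta)$ to the gain. Letting $\hat tP_{\max}/E_0\to0$ sends $\delta$ to zero and this bound on the ratio to $4/5$. ∎

Next, we remove the prior and enforce the budget in every realization. Use $\rho=\rho^*$ in Algorithm 1. Then $m=h(a)$, so $Y(a)=1$ by (12) in Appendix A, and $Z$ has no atoms. Each $R_n(r)$ is therefore continuous and nondecreasing. By the Cauchy–Schwarz inequality, $R_n(r)\le r\sqrt{\bar x}$.

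The CAVs report their types, and the server computes $r_n$ from

$$\sum_{i\ne n}R_i(r_n)+r_n\sqrt{\bar x}=B .$$

CAV $n$ is assigned the random action that its reported type would choose at scale $r_n$. It is paid the nonrandom amount $R_n(r_n)$.

**Theorem 3.** *In this mechanism, truthful reporting is dominant and individually rational in expectation over $Z$, and the total payment never exceeds $B$. For every realized type profile, with informed optimum $G^*$ at budget $B$, the expected gain is at least*

$$\rho^*G^*-\sqrt{\rho^*\bar x\,G^*/B}.$$

*Proof.* The scale $r_n$ does not depend on the report of CAV $n$, and a truthful report selects a best option for every $Z$. This gives the incentive properties. If $r_n$ is the largest scale, the total payment is at most $\sum_{i\ne n}R_i(r_n)+r_n\sqrt{\bar x}=B$.

Let $r$ solve $\sum_iR_i(r)+r\sqrt{\bar x}=B$. Then $r_n\ge r$ for all $n$, and gains are nondecreasing in the scale. Apply (7) to the informed optimum multiplied by $z\in[0,1]$:

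$$G\ge z\rho^*G^*+r^{-2}\big(B-r\sqrt{\bar x}-zB\big).$$

The choices $z=1$ and $z=1-r\sqrt{\bar x}/B$ bound $\rho^*G^*-G$ by $\sqrt{\bar x}/r$ and $\rho^*G^*r\sqrt{\bar x}/B$, respectively. Their geometric mean gives the result. ∎

When qualities are bounded and $B$ is proportional to $N$, the additive term stays bounded as the fleet grows.

## VI. Numerical Results

Table I evaluates (4) for $\gamma=1$. The entries are rounded values of the formulas above, rather than simulations.

**Table I.** Optimal guarantees.

| Budget factor $\beta$ (with $\Gamma=1$) | $\rho(\beta)$ | Price spread $\Gamma$ (with $\beta=1$) | $\rho^*(\Gamma)$ |
|---|---|---|---|
| 0.5 | 0.500 | 1 | 0.837 |
| 0.75 | 0.716 | 1.1 | 0.826 |
| 1 | 0.837 | 1.23 | 0.813 |
| 2 | 0.964 | 1.5 | 0.667 |
| 4 | 0.992 | 2 | 0.500 |

An arbitrarily wide spread of hidden qualities costs at most about $16.3\%$ of the gain. Adding a factor-two spread of hidden energy prices can raise the loss to one half. Hence, the common energy price assumed in [1] is an important part of that model.

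For $\gamma=\Gamma=\beta=1$, the optimal scale has the law

$$\mathbb P(Z\ge\sin\alpha)=\rho^*+\Big(\frac\pi4-\alpha\Big)\tan\alpha,\qquad\Big|\alpha-\frac\pi4\Big|\le\frac d2 .$$

In the matching fleets, the best and worst qualities differ by a factor of only $b/a\approx2.26$.

## VII. Conclusions

We have determined the worst-case price of hidden data quality in the vehicular contract model of [1], for independent, unverifiable types and an expected budget. A server can guarantee a fraction $(1+\sin d)/2$ of the informed convergence gain and one half of the informed net utility. Neither constant can be raised. The exact constant for a prescribed link that is not power-limited remains open. For a common Rayleigh link, we have placed the worst-case loss of gain between $6\%$ and $16.4\%$.

## Appendix

### A. Proof of Lemma 2

If $\rho=\beta$, then (4) forces $\Gamma=a=b=1$. For $t>1$, both sides of (6) vanish. For $t\le1$, the left side is nonnegative. Also, $(1-\rho)t^{-\gamma}+\beta t-1$ is nonincreasing on $(0,1]$, since $a=1$, and it vanishes at $1$. This proves (6). Assume from now on that $\rho<\beta$.

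*Step 1: $Z$ is well defined.* The function $Y$ is continuous because $D(m)=0$. By (5), $D(b)=-(\beta-\rho)b$. Since $w(b)=\beta b/\rho$, we get $Y(b)=0$. Differentiating $D$, and then the identity $(Y-\rho)(w-t)=D$, gives for $t\ne m$

$$D'=-\beta-(Y-\rho),\qquad (w-t)Y'=(Y-\rho)|w'|-\beta.\tag{11}$$

On $(m,b)$ we have $Y<\rho$, so $Y'<0$. If $a\ge m$, then $Y(a_0)=\rho<1$, and this step is complete.

If $a<m$, then (3) and $m\le h(a)\le h(t)$ give, for $t\in[a,m)$,

$$(Y(t)-\rho)|w'(t)|=\beta\,\frac{J(m)-J(t)}{J(h(t))-J(t)}\le\beta.\tag{12}$$

Thus $Y'\le0$ there as well. Since $|w'(a)|=\beta/(1-\rho)$, (12) also gives $Y(a)\le1$.

In both cases $Y$ is a valid tail function, with any remaining mass placed at $a_0$. By (11) and the value of $D(b)$,

$$\mathbb E(Z-t)^+=\int_t^bY=D(t)+(\beta-\rho)t,\qquad a_0\le t\le b.\tag{13}$$

*Step 2: the inequality.* On the event $Z\ge t$, we have $\chi t^{-\gamma}\ge1\ge Z$. The left side of (6) is therefore nonnegative. Let $H(t)$ be that left side minus $(\rho\chi t^{-\gamma}-\beta t)$. It remains to show that $H\ge0$.

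For $t\ge b$, this follows from $\rho\chi t^{-\gamma}\le\beta t$.

For $a_0<t<b$, the left side of (6) equals $Y(t)(\chi t^{-\gamma}-t)-\mathbb E(Z-t)^+$. By (13),

$$H(t)=(Y-\rho)(\chi t^{-\gamma}-t)-D=(Y(t)-\rho)\big(\chi t^{-\gamma}-w(t)\big).$$

Both factors are nonnegative for $t\le m$, and both are nonpositive for $t>m$.

For $t\le a_0$, we have $H(t)\ge(1-\rho)t^{-\gamma}+\beta t-\mathbb EZ$. This expression is nonincreasing on $(0,a]$. By (13), its value at $a_0$ is $(1-Y(a_0))(a_0^{-\gamma}-a_0)\ge0$.

This proves (6). In all cases, the version with $\mathbf 1\{Z>t\}$ follows by taking right limits in $t$. ∎

### B. Proof of Theorem 2

*Case 1: $\Gamma\rho>\beta$.* Let type 1 have $c_1=1-\delta$, $v_1=c_1^{-\gamma}$, and probability $1-\delta$. Let type 2 have $c_2=1$, $v_2=\Gamma$, and probability $\delta$. With $B=N\delta$, hiring only type 2 shows that $G^*(B)\ge\Gamma B$.

Adding the two incentive constraints in (2) gives $x_1\ge x_2$. Each CAV thus contributes a gain of at most $[(1-\delta)^{1-\gamma}+\delta\Gamma]x_1$, and its expected reward is at least $(1-\delta)^2x_1$. Hence $G\le(1+O(\delta))\beta B$, which is below $\rho\Gamma B$ for small $\delta$.

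*Case 2: $b\le1$ and $m>h(a)$.* We may assume that $\rho<\beta$, since a small decrease of $\rho$ preserves the strict inequality and strengthens the conclusion. Note that $a<m<b$.

In (8), take $M$ equally spaced costs from $c_1=a$ to $c_M=b$, with $v_j=w(c_j)$ and $F_1=F(a)$. Define

$$V=\sum_jf_jv_j,\qquad C=\sum_jf_jc_j,\qquad Q=\sum_{j\ge2}F_{j-1}(c_j-c_{j-1}).$$

Summation by parts and (8) give

$$C=bF_M-Q,\qquad V=A+C+Q=A+bF_M.\tag{14}$$

With mesh $\delta=(b-a)/(M-1)$, we have $\ln(F_j/F_{j-1})=\delta/(w(c_j)-c_j)+O(\delta^2)$. The function $1/(w(t)-t)$ is bounded and Lipschitz on each side of $m$. By (5), $F_j=F(c_j)+O(1/M)$ uniformly in $j$, and so $Q\to\int_a^bF$.

Since $\gamma(1-\rho)=\beta a^k$, definition (3) gives

$$(1-\rho)A=\frac{\beta a}{\gamma}(1-a^k)^{\gamma/k}=\beta\,[J(h(a))-J(a)].$$

Combining this with (5), (14), and $\int_a^mF=J(m)-J(a)$, we obtain

$$\rho V-A-\beta C=\beta Q-(1-\rho)A-(\beta-\rho)bF_M\longrightarrow\beta\,[J(m)-J(h(a))].\tag{15}$$

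The limit is positive. Choose $M$ large and $B=NC/F_M$. An informed server can assign $(1,1)$ to everyone, so $G^*(B)\ge NV/F_M$. By Lemma 3, every mechanism with $S\le\beta B$ has

$$G\le\frac{N(A+\beta C)}{F_M}<\frac{\rho NV}{F_M}\le\rho\,G^*(B).\qquad∎$$

The derivation of (14) and (15) used only $\rho<\beta$, $b\le1$, and $a<m$. It therefore also applies when $m=h(a)<1$. We call the resulting distributions the *boundary distributions*. For them,

$$(A+\beta C)/V\to\rho.\tag{16}$$

### C. Proof of Corollary 2

By (1), either the link is power-limited, or its most efficient action has delivery probability at least $1/e$. After the rescaling of Section IV-A, we thus have $q\le e$ on $\mathcal K$.

Use the boundary distributions for $(\rho^*,1)$. By (14) and (16), $Q/V\to1-\rho^*$. Measure totals in units of $N/F_M$. Let the informed server give type 1 a maximizer of $v_1q-c_1x$, and give all other types $(1,1)$. Let $B$ be the cost of this allocation and $G'\le eV$ its gain. By (8),

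$$G'-B=f_1\max_{\mathcal K}(v_1q-c_1x)+Q .$$

Lemma 3 now gives $G\le G'-Q$ whenever $S\le B$. Hence $G/G^*(B)\le1-Q/(eV)$, and the claim follows for large $M$. ∎

### D. Proof of Corollary 3

Apply Theorem 1 with benchmark budget $C^\circ$ and any $\beta\in[1/2,1]$. The mechanism spends at most $\beta C^\circ\le B$ and gains at least $\rho(\beta)G^\circ$. This proves the guarantee (10). Since $\rho(1/2)=1/2$, it is at least $1/2$.

For the converse, let $\beta\in(1/2,1]$. The difference $m-h(a)$ is jointly continuous in $(\rho,\beta)$ and strictly increasing in $\rho$. It is negative near $\rho=0$ and positive near $\rho=\beta$. Its root $\rho(\beta)\in[1/2,\beta)$ is therefore continuous in $\beta$, and $a<m<b<1$ at this root.

Take a power-limited link and the boundary distributions for $(\rho(\beta),\beta)$. As $M\to\infty$,

$$A=\frac{\sqrt{1-a^2}}{a},\qquad V\to A+\frac{b}{\sqrt{1-b^2}},\qquad Q\to\arcsin b-\arcsin a .$$

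Thus $\sigma(\beta)=\lim C/V=1-\lim(A+Q)/V$ is continuous and lies in $(0,1)$. As $\beta\downarrow1/2$, both $a$ and $b$ tend to $1$, so $\sigma(\beta)\to1$.

Given $\omega$, choose $\beta$ with $\sigma(\beta)=\omega$ if $\omega\ge\sigma(1)$, and choose $\beta=1$ otherwise. In units of $N/F_M$, set $B=C$, $u_1=1$, and $u_2=\omega V/C$. The limit of $u_2$ is at most $1$, whereas $v_j/c_j\ge b^{-2}>1$. For large $M$, the informed optimum therefore assigns $(1,1)$ to everyone. Its utility is $(1-\omega)V$, and its cost share is exactly $\omega$.

By Lemma 3, a mechanism with $S\le C$ has net utility at most $A+(1-u_2)^+C$. By (16),

$$\frac{A+(1-u_2)^+C}{V}\to\rho(\beta)-\beta\sigma(\beta)+(\sigma(\beta)-\omega)^+=\rho(\beta)-\omega\beta$$

for either choice of $\beta$. Hence (10) cannot be improved.

Finally, when $\omega=\sigma(\beta)$, this limiting bound on the utility ratio equals $\lim A/(A+Q)$. Since $b>h(a)$, definition (3) gives $\lim Q\ge a\sqrt{1-a^2}=a^2A$. The ratio is thus at most $1/(1+a^2)$, which tends to $1/2$ as $\beta\downarrow1/2$. ∎
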